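\documentclass[pre,aps,onecolumn,amsmath,amssymb]{revtex4}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Critical alliance size for cooperation traps in the multiple-player iterated Rock-Paper-Scissors game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A committed player can steer one rational opponent, but several opponents can reward and punish each other and thereby resist. Here we determine when such resistance succeeds in the $N$-player iterated Rock-Paper-Scissors game with publicly observed actions, where a loss pays $0$, a tie pays $1$ and a win pays $a\in(1,2)$. Let $K$ players commit to a joint strategy, and let the other $N-K\geq2$ be rational and sufficiently patient. If $K/(N-1)$ exceeds $3/(2a^2-2a+5)$, a finite-state strategy makes permanent full cooperation the only subgame-perfect outcome. If $K/(N-1)$ is below this value, every strategy, whatever its memory, leaves an equilibrium bounded away from full cooperation. The case of equality is left open. Above the threshold, an alliance with $K\geq2$ can enforce, to any accuracy, every outcome that pays each rational player more than the one-shot Nash payoff. These results follow from a general criterion for nondegenerate symmetric games in which a player can always keep up with his peers. When the last round is known in advance, cooperation in all but boundedly many rounds can be enforced if and only if $K\geq N/3$.
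\end{abstract}

\maketitle

\section{Introduction}

Patient players of an iterated game can sustain cooperation in equilibrium. By the folk theorem they can usually sustain many poor outcomes as well \cite{FM}. A player who wants cooperation to be certain must therefore remove the poor equilibria. Against one rational opponent she can do this by committing to a strategy whose best response is to cooperate. Bi and Zhou called such a commitment a cooperation-trap (CT) strategy and constructed CT strategies for the two-player Rock-Paper-Scissors (RPS) game \cite{BZ}. They ended by asking whether a number of proactive players can do the same in a larger population.

The question is harder because two or more rational players still have an iterated game of their own after the commitment is made. They can reward a member who defies the proactive players and punish one who obeys. The proactive players must destroy this whole system of incentives using nothing but their own moves.

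In this paper we answer the question for publicly observed actions and winning payoff $1<a<2$, which is the range in which a large population gains from cooperation. With $K$ proactive players among $N$, and at least two patient rational players, there is a sharp transition at
\[
\frac{K}{N-1}=\frac{3}{2a^2-2a+5}.
\]
Above it, full cooperation can be made the unique subgame-perfect outcome. If $K\geq2$, so can an approximation of any strictly individually rational outcome. Below it, the rational players have a range of poor equilibria that no commitment removes. The transition occurs where the payoff that the alliance can guarantee to one individual overtakes the payoff to which it can hold the group. We prove a criterion of this kind for a class of symmetric games. For RPS with a known last round the threshold drops to one third.

Earlier work on commitment in iterated games mostly concerns one rational opponent \cite{GP,ZT,CAK}. The closest work with many opponents is the theory of zero-determinant alliances of Hilbe, Wu, Traulsen and Nowak \cite{HWTN}; see also \cite{LH}. In social dilemmas, an alliance of sufficient size can fix the mean payoff of the outsiders, as the equalizer strategies of \cite{BNS,PD} do for one opponent. This constrains payoffs, but does not by itself make the equilibrium unique. Moreover, the standard RPS game has no zero-determinant strategies \cite{Ueda}, and in our game no alliance can fix the outsiders' mean payoff. Our main tool is a substitute that pins each individual's payoff \emph{in every equilibrium}.

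Several ingredients are borrowed. The potential argument for our equalizer is in the style of Blackwell approachability \cite{Blackwell}. Continuations of known value are used to bound equilibrium payoffs in repeated implementation, where a planner controls the outcome \cite{LS}. Treating identical agents unequally to obtain uniqueness is an idea of \cite{Winter}. The bookkeeping of promised payoffs adapts \cite{APS,FLM}, and terminal rewards are familiar from \cite{BK}.

\section{The multiple-player Rock-Paper-Scissors game}

In each round $t=0,1,\dots$, each of $N$ players chooses $R$, $P$ or $S$ and receives the mean of his payoffs against the other $N-1$ players. This is also his expected payoff under random pairing. A win pays $a$, a tie pays $1$ and a loss pays $0$. All actions are revealed after each round. Uniform randomization yields the Nash payoff $g_0=(1+a)/3$ against anything.

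We take $1<a<2$. The total payoff is then maximal exactly when everyone chooses the same action, which we call full cooperation. Each player then earns $1>g_0$. For $a\geq2$ there is little to enforce in a large population: at least a fraction $(N/3-1)/(N-1)$ of the pairs tie, so the mean payoff is at most $g_0+(a-2)/[3(N-1)]$.

An \emph{alliance} of $K\geq1$ proactive players commits to a strategy, which is an arbitrary map from histories to probability distributions over its members' actions. The other $n=N-K\geq2$ players are rational. Each knows this strategy and maximizes the expectation of $(1-\delta)\sum_t\delta^tu_t$, where $u_t$ is his payoff in round $t$ and $0<\delta<1$.

An \emph{equilibrium} means a subgame-perfect equilibrium, possibly mixed, of the resulting game among the rational players. We use two standard facts about discounted games with bounded payoffs and finitely many observed actions \cite{FL,MS}. Such an equilibrium exists, and a strategy profile is an equilibrium if and only if no deviation at a single history is profitable. The \emph{outcome} of an equilibrium is the distribution of play that it induces. The \emph{frequency} of a joint action of all players is $(1-\delta)\sum_t\delta^t\Pr(\text{it is played in round }t)$.

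Put $A=a^2-a+1$ and
\begin{equation}\label{eq:constants}
\alpha=\frac{K}{N-1},\qquad
\alpha_c=\frac{3}{2a^2-2a+5},\qquad
f_1=\frac{a+\alpha A}{1+a},\qquad
c=\alpha g_0+1-\alpha .
\end{equation}
Then $g_0<c<1$, and $f_1>g_0$ exactly when $\alpha>1/3$. Also
\begin{equation}\label{eq:cross}
f_1-c=\frac{\alpha/\alpha_c-1}{1+a}.
\end{equation}

\begin{theorem}\label{th:rps}
Let $1<a<2$, $K\geq1$ and $n\geq2$.

(1) If $\alpha>\alpha_c$, the alliance has a finite-state strategy such that, for all $\delta$ close to $1$, in every equilibrium all $N$ players choose $R$ in every round.

(2) Let $\alpha>\alpha_c$ and $K\geq2$. Let $\mu$ be a distribution of joint actions that pays each rational player more than $g_0$, and let $\epsilon>0$. For each $\delta$ close to $1$, the alliance has a strategy with a unique equilibrium outcome, whose frequencies are within $\epsilon$ of $\mu$.

(3) Let $\alpha<\alpha_c$ and $\max(g_0,f_1)<w<c$. There is $\delta_0<1$ such that, for $\delta\geq\delta_0$, every strategy of the alliance admits an equilibrium paying exactly $w$ to each rational player. It also admits an equilibrium in which, in every round, all rational players choose the same best reply to the alliance's current mean mixed action.
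\end{theorem}

In the first equilibrium of part (3), a rational player ties in at most a fraction $w<1$ of his matches. In the second, the rational players act on the path as if the alliance had no memory. The threshold $\alpha_c$ decreases from $3/5$ to $1/3$ as $a$ goes from $1$ to $2$. For example, with $N=6$ and $a=1.1$, three proactive players suffice and two do not.

\subsection{Memoryless strategies: a floor and a ceiling}

The threshold comes from two memoryless strategies, which we describe in a more general game. The alliance has finitely many actions, and $y$ denotes a mixture of them. The $n\geq2$ rational players have a common finite action set. We write $b$ for a pure profile of theirs and $(x_1,\dots,x_n)$ for a profile of independent mixed actions. The payoff vector $u(y,b)\in\mathbb{R}^n$ is symmetric, meaning that permuting the entries of $b$ permutes those of $u$ in the same way. Let $\bar u=\sum_iu_i/n$, and define
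\begin{equation}\label{eq:cfm}
c=\min_y\max_b\bar u,\qquad
f=\max_y\min_{x_{-i}}\max_{x_i}u_i,\qquad
m=\min_{y,\,b_{-i}}\max_{b_i}u_i .
\end{equation}
The alliance can hold the group to the \emph{ceiling} $c$. It can guarantee an individual the \emph{floor} $f$ against his peers. With the help of pure actions of those peers it can hold him to $m$.

We make two assumptions.
\begin{itemize}
\item[(A1)] \emph{Keeping up.} For every $y$ and $x_{-i}$, some $x_i$ gives $u_i\geq\bar u$.
\item[(A2)] \emph{Nondegeneracy.} For every $y$, some $b$ gives the rational players unequal payoffs.
\end{itemize}
Let $f_-\leq f$ be the supremum of the numbers $v$ for which some $y^+$ has the following property:
\begin{equation}\label{eq:both}
\text{against $y^+$ and any $x_{-i}$, some $x_i$ gives } u_i\geq\max(v,\bar u).
\end{equation}
A \emph{path} is a sequence $(y_t,b_t)_{t\geq0}$. A strategy \emph{enforces} it if in every equilibrium the alliance uses $y_t$ and the rational players choose $b_t$ in each round $t$.

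\begin{theorem}\label{th:general}
Consider a finite symmetric game as above that satisfies (A1) and (A2).

(1) If $f_->c$, every periodic path that pays each rational player more than $c$ on average is enforced by one finite-state strategy for all $\delta$ close to $1$.

(2) Let $f_->c$. Let $\mu$ be a distribution of joint actions that pays each rational player more than $m$, and let $\epsilon>0$. For each $\delta$ close to $1$, some strategy has a unique equilibrium outcome, whose frequencies are within $\epsilon$ of $\mu$.

(3) If $f<w<c$, there is $\delta_0<1$ such that, for $\delta\geq\delta_0$, every strategy admits an equilibrium paying $w$ to each rational player.
\end{theorem}

We first deduce Theorem~\ref{th:rps}. Let $\pi(p,x)$ be the two-player RPS payoff of the mixed action $p$ against $x=(x_r,x_p,x_s)$, and put $k=n-1$. Only the mean mixed action of the alliance's members matters to a rational player, and we denote it by $y$ as well.

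\emph{The ceiling.} Against a uniform $y$ every action earns $g_0$, and two rational players earn at most $2$ together in their own match. Hence $\bar u\leq\alpha g_0+1-\alpha$. Against any $y$, each earns at least this amount if all choose the same best reply to $y$. So the ceiling is the number $c$ of Eq.~(\ref{eq:constants}). The rational players can also obtain $g_0<c$ by playing uniformly, so no strategy of the alliance fixes their mean payoff.

\emph{The floor.} By the minimax theorem the inner value in the definition of $f$ is convex in $y$. By cyclic symmetry we may therefore take $y=R$. The mixture $p^*=(1,a,0)/(1+a)$ earns $(1+a^2)/(1+a)$ against $R$, and $a/(1+a)$ against $P$ or $S$. It thus guarantees $f_1$, and $f\geq\max(g_0,f_1)$.

Equality holds for $\alpha\leq2/3$. If $\alpha\leq1/3$, the other rational players can make the mean action faced by $i$ uniform. If $1/3<\alpha\leq2/3$, they can play $S$ with probability $[K(a-1)+k]/[k(1+a)]\leq1$ and $P$ otherwise. Then $R$ and $P$ both earn $f_1$, and $S$ earns less because the three payoffs average to $g_0$.

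\emph{The value of $m$.} Let $K\geq2$ and spread the $k$ peers of $i$ as evenly as possible over the three actions. Each action is used by at most $\lceil k/3\rceil\leq(N-1)/3$ of them. The alliance can then mix so that $i$ faces a uniform mean action. Hence $m=g_0$.

\emph{The assumptions.} Let $x$ be the mean of the $x_j$ with $j\neq i$, and put
\[
F(p)=K\pi(p,y)+k\pi(p,x),\qquad G(p)=F(p)-\pi(x,p).
\]
If $i$ plays $p$, then $(N-1)u_i=F(p)$. The mean payoff of his peers, multiplied by $N-1$, is
\[
K\pi(x,y)+\pi(x,p)+k\pi(x,x)-\frac1k\sum_{j\neq i}\pi(x_j,x_j)\leq G(x)+\pi(x,p),
\]
because $\pi(x,x)=a/2+(1-a/2)|x|^2$ is convex. Therefore
\begin{equation}\label{eq:keepup}
G(p)\geq G(x)\quad\Longrightarrow\quad u_i\geq\bar u .
\end{equation}
Imitation, $p=x$, gives (A1). For (A2), let player $1$ choose the action that beats a common action of his peers. Averaged over the three choices of that action, $(N-1)(u_1-u_2)$ equals $ka-(k-1)>0$.

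The threshold is exact because a player can reach $f_1$ and keep up with his peers at the same time.

\begin{lemma}\label{lem:reply}
In the RPS game with $1<a<2$ and $\alpha>1/3$, we have $f_-\geq f_1$.
\end{lemma}

\begin{proof}
Take $y=R$, and note that $1\leq k\leq2K-1$. With $D=(a-1)x_r+x_p-ax_s$, define
\begin{align*}
d_1&=F(P)-F(R)=K(a-1)+kD,\\
d_2&=G(P)-G(R)=d_1+x_r+(a-1)x_p-ax_s=d_1+D+(2-a)(x_r-x_p),\\
d_3&=G(P)-G(S)=a(K+k+1)x_r+[Ka-k(a-1)-1]x_p+[Ka-k-a+1]x_s .
\end{align*}
From $k\leq2K-1$ we get $d_3\geq(K-1)(2-a)(x_p-x_s)$. The affine function $(1+a)d_3-(2-a)d_2$ of $x$ is positive at $x=R$. Its values at $x=P$ and $x=S$ are, respectively,
\begin{align*}
A(2K-k)+a^2-4a+1&\geq-(2-a)(2a-1)\geq-(2-a)(1+a),\\
A(2K-k)+1+2a-2a^2&\geq(2-a)(1+a).
\end{align*}
It is therefore nonnegative when $x_s\geq x_p$, while $d_3\geq0$ when $x_p\geq x_s$. With $r=(2-a)/(1+a)$ we conclude that
\begin{equation}\label{eq:d3}
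d_3\geq\min(0,rd_2).
\end{equation}

Use a reply $p=(p_r,1-p_r,0)$. Since $F(p^*)=(N-1)f_1+kAx_r/(1+a)$, we have
\begin{align}
G(p)-G(x)&=(x_r-p_r)d_2+x_sd_3,\label{eq:G}\\
(1+a)\,[F(p)-(N-1)f_1]&=kAx_r-[(1+a)p_r-1]\,d_1.\label{eq:F}
\end{align}
By (\ref{eq:keepup}) it suffices to make both expressions nonnegative. In each of the following cases, (\ref{eq:G}) is nonnegative by (\ref{eq:d3}).

(i) If $d_2\geq0$, take $p_r=0$. Should $d_1$ be negative, then $D<0$ and so $d_1\geq-(2-a)x_r\geq-kAx_r$. Thus (\ref{eq:F}) is nonnegative.

(ii) If $d_2<0$ and $d_1\leq0$, take $p_r=1$. Then (\ref{eq:F}) equals $kAx_r-ad_1\geq0$.

(iii) If $d_2<0<d_1$, take $p_r=x_r+rx_s$. Here $d_1\leq ax_s$, and
\[
(1+a)p_r-1=ax_r-x_p-(a-1)x_s\leq x_r[a-(a-1)x_s].
\]
The function $s[a-(a-1)s]$ increases to $1$ on $[0,1]$. So the term subtracted in (\ref{eq:F}) is at most $ax_r\leq kAx_r$.
\end{proof}

By Eq.~(\ref{eq:cross}), $\alpha>\alpha_c$ now gives $f_->c$, and $\alpha<\alpha_c$ gives $f=\max(g_0,f_1)<c$. So Theorem~\ref{th:general} yields Theorem~\ref{th:rps}, apart from the second equilibrium in part (3). For that one, let the rational players choose a common best reply to the current $y$, earning at least $c$ per round. After any deviation they switch to an equilibrium paying $w$ against the remainder of the alliance's strategy. Deviation is unprofitable once $(1-\delta)a+\delta w\leq c$.

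The next four subsections prove Theorem~\ref{th:general}. There we rescale all payoffs to lie in $[0,1]$. We also replace the payoff of each round by its expectation $u(y,b)$ over the alliance's current draw, which changes no expected payoff.

\subsection{Equalizers for rational players}

Fix $v$ with $c<v<f_-$. Let $y^+$ satisfy (\ref{eq:both}), and let $y^-$ attain the ceiling. For an integer $B\geq1$, the strategy $E(v)$ goes as follows. The alliance keeps a counter $q$, initially $0$. It plays $y^+$ when $q<B$ and $y^-$ when $q\geq B$. After each round it sets
\[
q'=\max(0,q+\Delta),\qquad \Delta=\frac{\lceil B(\bar u(y,b)-v)\rceil}{B}.
\]
We have $|\Delta|\leq1$ always, and $\Delta\leq0$ when $q\geq B$. So $q$ takes finitely many values in $[0,B+1]$.

\begin{lemma}\label{lem:equalizer}
For every $\eta>0$ there are $B$ and $\delta_0<1$ such that, for $\delta\geq\delta_0$, every equilibrium against $E(v)$ pays every rational player within $\eta$ of $v$.
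\end{lemma}

\begin{proof}
If $s_0=0$ and $0\leq s_t\leq M$, summation by parts gives
\begin{equation}\label{eq:abel}
0\leq(1-\delta)\sum_t\delta^t(s_{t+1}-s_t)\leq(1-\delta)M .
\end{equation}
Since $\bar u-v\leq q'-q$, the mean payoff of the rational players is at most $v+(1-\delta)(B+1)$, whatever they do.

For the lower bound, let $\phi(q)=0$ for $q\leq0$ and $\phi'(q)=\min(1,q/B)$ for $q\geq0$. The derivative is $(1/B)$-Lipschitz and lies in $[0,1]$, so
\[
\phi(q')=\phi(q+\Delta)\leq\phi(q)+\phi'(q)(\bar u-v)+\frac{3}{2B}.
\]
Given the strategies of the others, player $i$ knows $x_{-i}$ at each history. Let him use the reply from (\ref{eq:both}) when $q<B$, and the reply from (A1) when $q\geq B$. In both cases $u_i-v\geq\phi'(q)(\bar u-v)$ in conditional expectation. By (\ref{eq:abel}) with $s_t=\phi(q_t)$, he earns at least $v-3/(2B)$.

Every equilibrium must pay each player at least this much. The bound on the mean then shows that nobody earns more than $v+n(1-\delta)(B+1)+3n/(2B)$. Choose $B$ large, and then $\delta_0$ close to $1$.
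\end{proof}

Against $E(v)$ the rational players thus have almost nothing with which to reward or punish each other. The alliance, in contrast, can choose $v$ anywhere in an interval.

\subsection{Cooperation-trap strategies with finitely many states}

Let $g\in[0,1]^n$ have all coordinates above $c$. Choose
\[
c<\ell<h<\min(f_-,g_1,\dots,g_n),
\]
and put $\Gamma=h-\ell$. Choose $\eta>0$ so small that $5n\eta<\ell-c$ and $3\xi\leq\Gamma^2$, where $\xi=(4+5n)\eta$.

Given a path, the CT strategy follows it until some rational player departs from it. Let $J$ be the set of all who depart in that round. The alliance then switches forever to $E(v_J)$, with accuracy $\eta$, where
\begin{equation}\label{eq:levels}
v_J=\begin{cases}h-5\eta|J|,&1\in J,\\ \ell-5\eta|J|,&1\notin J.\end{cases}
\end{equation}
Each additional defector lowers the level, which breaks up joint defection. Player $1$ has a privileged exit, which rules out pessimistic expectations about the path.

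\begin{lemma}\label{lem:trap}
There is $\delta_0<1$, independent of the path, with the following property. Let $\delta\geq\delta_0$, and suppose that the discounted continuation payoffs $g_j(t)$ of the path are within $\eta$ of $g_j$ for all $j$ and $t$. Then the CT strategy enforces the path.
\end{lemma}

\begin{proof}
Take $\delta_0\geq1-\eta$ large enough for Lemma~\ref{lem:equalizer} to apply to all the levels (\ref{eq:levels}). Fix an equilibrium, and call a history \emph{clean} if no rational player has yet departed from the path. If a set $J\neq\emptyset$ departs at a clean history, everyone's payoff from that round on is within $2\eta$ of $v_J$.

We first show that the equilibrium payoffs $V_j$ at any clean history satisfy $V_j\geq\ell$. Let $t$ be the current round. Let $t+\nu$ be the random round of the first departure, with $\delta^\nu=0$ if there is none. Put
\[
\beta=\mathbb{E}[\delta^\nu;\,1\in J],\qquad \beta'=\mathbb{E}[\delta^\nu;\,1\notin J].
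\]
The rounds before the departure contribute $g_j(t)-\delta^\nu g_j(t+\nu)$. Hence
\[
\bigl|V_j-\ell-(1-\beta-\beta')(g_j-\ell)-\beta\Gamma\bigr|\leq\xi .
\]
Since $\Gamma\leq g_j-\ell\leq1$, it follows that
\[
\Gamma(1-\beta')-\xi\leq V_j-\ell\leq1-\beta'+\xi .
\]
Player $1$ can depart at once, so $V_1-\ell\geq\Gamma-\xi$. The upper bound for $j=1$ gives $1-\beta'\geq\Gamma-2\xi$. The lower bound then gives $V_j-\ell\geq\Gamma^2-3\xi\geq0$ for every $j$.

Now consider a player $j\neq1$ at a clean history. If nobody else departs, following the path gives him at least $\delta\ell\geq\ell-\eta$, and departing gives at most $\ell-3\eta$. If a set $J\neq\emptyset$ of others departs, following gives at least $v_J-2\eta$, and departing gives at most $v_J-3\eta$. Following is strictly better in every case. So all $j\neq1$ follow the path at every clean history.

Player $1$ can therefore obtain at least $g_1-\eta$ from any clean history by following forever. Departing gives him at most $h-3\eta$, which is less. So he follows too.
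\end{proof}

For a periodic path with mean payoff vector $g$, the continuation payoffs tend to $g$ uniformly as $\delta\to1$. The CT strategy needs only the position in the period, or else $J$ and the counter, and it does not depend on $\delta$. This proves Theorem~\ref{th:general}(1).

\subsection{Failure of all strategies below the threshold}

When $f<c$, the rational players can keep accounts among themselves that work against whatever the alliance plays. We set up the accounts in a form that the next subsection will also use. Write $\one$ for the all-ones vector, and $\one_i$ and $\one_J$ for indicator vectors.

Fix a center $o\in[0,1]^n$ and a radius $0<\rho\leq1$. A \emph{scheme} for a unit vector $\lambda$ consists of a mixed action $y$, adjustments $\tau(b)\in\mathbb{R}^n$, and a Nash equilibrium of the one-shot game $u(y,b)+\tau(b)$. Its payoff vector $e$ must satisfy
\begin{equation}\label{eq:scheme}
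\lambda\cdot(e-o)\geq2\rho,\qquad \lambda\cdot\tau(b)\leq0\quad\text{for all }b .
\end{equation}
All our adjustments will be bounded in terms of $\rho$ and $n$ only.

Let $z=o+s\lambda$, with $0\leq s\leq\rho$, be a promised payoff vector. With $\kappa=(1-\delta)/\delta$, update the promise to
\begin{equation}\label{eq:update}
z'(b)=z+\kappa\,[z-e+\tau(b)].
\end{equation}
Then
\begin{equation}\label{eq:promise}
(1-\delta)u(y,b)+\delta z'(b)=z+(1-\delta)\,[u(y,b)+\tau(b)-e].
\end{equation}
So if $z'(b)$ is delivered, the current incentives are those of the adjusted one-shot game, and its chosen equilibrium delivers $z$.

The bracket in (\ref{eq:update}) has norm at most some $C=C(\rho,n)$. By (\ref{eq:scheme}) its inner product with $\lambda$ is at most $-\rho$. Hence $|z'-o|^2\leq s^2-2\kappa\rho s+\kappa^2C^2$. For $\kappa\leq\min(1/2,\rho^2/C^2)$ this convex function of $s$ is at most $\rho^2(1-\kappa)$ at both $s=0$ and $s=\rho$. Thus, for $\delta$ close to $1$,
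\begin{equation}\label{eq:ball}
|z'(b)-o|\leq\rho\,(1-\kappa/2)\quad\text{for all }b.
\end{equation}

\begin{lemma}\label{lem:schemes}
Let $\lambda$ be a unit vector, and suppose that $\lambda\cdot(u(y^0,b^0)-o)\geq2\rho$ for some $y^0$ and $b^0$.

(a) If all $o_i\geq f+5\rho$, there is a scheme for $\lambda$ with $y=y^0$.

(b) If all $o_i\geq m+5\rho$, there is a scheme for $\lambda$ whose one-shot game has a unique Nash equilibrium.
\end{lemma}

\begin{proof}
Put $\varepsilon=\rho/(7n)$. Suppose first that for each $i$ with $\lambda_i<0$ there is $j\neq i$ with $|\lambda_j|\geq\varepsilon$. For such $i$ put $\tau^i=-2\cdot\one_i-(2/\varepsilon)\,\mathrm{sgn}(\lambda_j)\one_j$, and for the other $i$ put $\tau^i=-2\cdot\one_i$. Then $\lambda\cdot\tau^i\leq0$. Take $y=y^0$, and let $\tau(b)$ be the sum of the $\tau^i$ over all $i$ with $b_i\neq b_i^0$. Each $b_i^0$ is now strictly dominant and $e=u(y^0,b^0)$. This proves both parts in this case.

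Otherwise, some $i$ has $\lambda_i<0$ and $|\lambda_j|<\varepsilon$ for all $j\neq i$. Then $\lambda_i\leq-1/2$.

For (a), take $y=y^0$. Let the others use mixed actions that hold $i$ to at most $f$, and let $i$ use a best reply. Put $\tau_i=4n\varepsilon$, and put $\tau_j(b)=-u_j(y,b)$ for $j\neq i$, which makes these players indifferent.

For (b), take $y$ and $b^*$ attaining $m$ in (\ref{eq:cfm}), with $b_i^*$ a best reply. For $j\neq i$, put $\tau_j(b)=0$ if $b_j=b_j^*$ and $\tau_j(b)=-2$ otherwise. Put $\tau_i(b)=5n\varepsilon$ if $b_i=b_i^*$ and $\tau_i(b)=4n\varepsilon$ otherwise. Then $b_j^*$ is strictly dominant for $j\neq i$, and $b_i^*$ is the unique best reply to these actions.

In both constructions $\lambda\cdot\tau(b)\leq2n\varepsilon-2n\varepsilon=0$. Also $e_i\leq o_i-5\rho+5n\varepsilon$, and $e_j\in[0,1]$ for $j\neq i$. Hence $\lambda\cdot(e-o)\geq(5\rho-5n\varepsilon)/2-n\varepsilon=2\rho$.
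\end{proof}

\begin{lemma}\label{lem:interior}
Let $Y$ be a set of mixed actions of the alliance. Suppose that $\bar u(y,b)$, with $y\in Y$, takes values both above and below $w$. Then for every $\lambda\neq0$ there are $y\in Y$ and $b$ with $\lambda\cdot(u(y,b)-w\one)>0$.
\end{lemma}

\begin{proof}
Suppose not. Averaging over the permutations of $b$ gives $(\sum_i\lambda_i)(\bar u(y,b)-w)\leq0$ for all $y\in Y$ and $b$, so $\sum_i\lambda_i=0$. The numbers $\lambda\cdot u(y,b)$ are then nonpositive and have mean zero over permutations, so they all vanish. But $\lambda_i\neq\lambda_j$ for some $i,j$. By (A2) and symmetry, some $b$ has $u_i\neq u_j$. Exchanging $b_i$ and $b_j$ changes $\lambda\cdot u$, a contradiction.
\end{proof}

We now prove Theorem~\ref{th:general}(3). Let $f<w<c$ and $o=w\one$. For each $y$, some profile has $\bar u\geq c$. Some profile also has $\bar u\leq f$: hold player $i$ to at most $f$, and let him use the reply from (A1). By Lemma~\ref{lem:interior} with $Y=\{y\}$, the continuous function $\max_b\lambda\cdot(u(y,b)-o)$ is positive on the compact set of pairs $(y,\lambda)$ with $|\lambda|=1$. Choose $\rho$ so that this function is at least $2\rho$ and $5\rho\leq w-f$. Lemma~\ref{lem:schemes}(a) then provides a scheme for every $y$ and every $\lambda$.

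The rational players start with the promise $z=o$. At each history they take the $y$ prescribed by the alliance's strategy and the direction $\lambda$ of $z-o$, which is arbitrary if $z=o$. They play the equilibrium of the corresponding scheme and update $z$ by (\ref{eq:update}). By (\ref{eq:ball}) the promise stays within $\rho$ of $o$ after every history. By (\ref{eq:promise}) it therefore equals the true continuation payoff, and no deviation at a single history is profitable. This is an equilibrium paying $w\one$. The bound on $\delta$ depends only on $\rho$ and $n$, and not on the alliance's strategy.

\subsection{Traps for other outcomes}

When $f_->c$, the alliance can run the accounts itself and push payoffs below $c$. This proves Theorem~\ref{th:general}(2), as we now show. Call $z\in\mathbb{R}^n$ \emph{secured} if some strategy has a unique equilibrium outcome and that outcome pays $z$.

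Let $\mathcal F$ be the convex hull of the payoff vectors, and let $M$ be the maximum of $\bar u$. A one-shot equilibrium against a $y$ that attains the floor pays everyone at least $f$, so $M\geq f>c$. By Lemma~\ref{lem:interior}, $\mathcal F$ has nonempty interior. After a small perturbation, we may assume that $\mu$ has rational weights and full support. Its payoff vector $z^0$ is then interior to $\mathcal F$, with coordinates above $m$. By symmetry $M\one\in\mathcal F$, and $M>m$. Moving from $M\one$ slightly toward $z^0$ gives an interior point $g$ whose coordinates exceed both $c$ and $m$.

Let $\eta$ be the constant of Lemma~\ref{lem:trap} for this $g$. Choose $\rho\leq\eta$ so that every $o$ on the segment from $g$ to $z^0$ has coordinates at least $m+5\rho$, and the ball of radius $2\rho$ about $o$ lies in $\mathcal F$. Write $\mathcal B(o)$ for the closed ball of radius $\rho$ about $o$, and take $\delta$ close to $1$.

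First, all of $\mathcal B(g)$ is secured. Given $z\in\mathcal B(g)$, choose $(y,b)$ maximizing $\lambda\cdot u$, where $\lambda$ is the direction of $z-g$. Apply (\ref{eq:update}) with $\tau=0$ and $e=u(y,b)$, and repeat. Inequality (\ref{eq:ball}) still holds, since its proof used only (\ref{eq:scheme}). We obtain a path with payoff $z$ whose continuation payoffs stay in $\mathcal B(g)$. Lemma~\ref{lem:trap} enforces it.

Second, let $o$ and $o'$ lie on the segment with $|o-o'|\leq\kappa\rho/2$, and suppose that all of $\mathcal B(o')$ is secured. Given $z\in\mathcal B(o)$, take the scheme of Lemma~\ref{lem:schemes}(b). By (\ref{eq:ball}), every $z'(b)$ lies in $\mathcal B(o')$. Let the alliance play the scheme's $y$ and then switch to a strategy securing $z'(b)$. By (\ref{eq:promise}), first-round play in any equilibrium is the unique equilibrium of the scheme. So $z$ is secured. After finitely many such steps, all of $\mathcal B(z^0)$ is secured.

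Finally, take a periodic path of joint actions with proportions $\mu$. For $\delta$ close to $1$, its continuation payoffs $z(t)$ and all the vectors $z(t)-2\kappa\one_J$ lie in $\mathcal B(z^0)$. The alliance follows this path for $T$ rounds and then secures $z(T)$. If a set $J\neq\emptyset$ first departs in a round $t<T$, it secures $z(t+1)-2\kappa\one_J$ instead. By backward induction from $T$, departing costs a player $2(1-\delta)$ and gains him at most $1-\delta$, whatever the others do. So the equilibrium outcome is unique and follows the path for $T$ rounds. Its frequencies are as close to $\mu$ as desired when $\delta$ is close to $1$ and $\delta^T$ is small. This completes the proofs of Theorems~\ref{th:general} and~\ref{th:rps}.

\subsection{Cooperation traps with a known last round}

We return to the RPS game with its original payoffs. Suppose that it lasts exactly $T$ rounds and that each rational player maximizes his total payoff. The rational players can no longer sustain $c$ against a uniformly mixing alliance, and a smaller alliance suffices.

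\begin{theorem}\label{th:finite}
Let $1<a<2$, $K\geq1$ and $n\geq2$.

(1) If $K\geq N/3$, there is $L$ such that, for every $T>L$, some strategy makes all players choose $R$ in the first $T-L$ rounds of every equilibrium.

(2) If $K<N/3$, every strategy admits an equilibrium in which each rational player earns $g_0$ per round and ties in one third of his matches, in expectation.
\end{theorem}

\begin{proof}
For (2), note that $K\leq(N-1)/3$. At each history let every rational player use the mixed action $[(N-1)(\frac13,\frac13,\frac13)-Ky]/k$. Each then faces a uniform mean action after every history, so no deviation changes his payoff.

For (1), consider first a one-shot equilibrium against a uniformly mixing alliance. Let $\theta$ be the probability that a random pair of rational players ties. Their mean payoff against each other is $\theta+a(1-\theta)/2$. If one player replaces his action by the action that beats it, his payoff against his peers, averaged over the choice of that player, is $a\theta+(1-\theta)/2$. Equilibrium therefore requires $\theta\leq1/3$, so the mean payoff is at most $g_0$. Each player can guarantee $g_0$, so each gets exactly $g_0$. By backward induction, the same holds per round whenever the alliance mixes uniformly until the end.

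Since $\alpha>1/3$, the number $\sigma=f_1-g_0$ is positive. Choose integers $L_0>L_1>\dots>L_n=0$ with $\sigma L_j>aL_{j+1}+a$, and put $L=L_0$. The alliance plays $R$ throughout, with one exception. If the first departure from $R$ occurs in the first $T-L$ rounds and involves $j$ players, the alliance plays $R$ for only $L_j$ further rounds and mixes uniformly thereafter.

Measure continuation payoffs as the excess over $g_0$ per round. After a first departure by $j$ players, each equilibrium excess lies in $[\sigma L_j,aL_j]$, the lower bound coming from $p^*$. After $T-L$ rounds without departure it is at least $\sigma L_0$. Now argue backward from that point. Each additional defector lowers everyone's continuation payoff by more than $a$, which exceeds any gain in the current round. So all play $R$. This adds $1-g_0>0$ to the excess, so the bound $\sigma L_0$ persists and the induction continues.
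\end{proof}

\section{Discussion}

Proactive players can enforce full cooperation in the multiple-player RPS game with $1<a<2$ and observed actions, but against patient opponents they must form a definite fraction of the population. Longer memory cannot make up for a shortage of members. Just below $\alpha_c$, the rational players can sustain a fixed range of payoffs against every strategy. Just above it, an alliance with $K\geq2$ can select essentially any outcome that pays them more than $g_0$, and no equilibrium pays them less than $g_0$.

This power can be misused. Theorem~\ref{th:rps}(2) applies to full cooperation interrupted by a small share of rounds in which the alliance beats all the others, and the proactive players then earn more than the rational ones. Such an advantage appeared impossible in \cite{BZ}, although for one opponent it already follows from the optimal commitments of \cite{ZT}.

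Theorem~\ref{th:general} is not confined to RPS. Consider any symmetric two-player game with payoffs in $[0,1]$ and convex $\pi(x,x)$, played in a population as above and satisfying (A2). Implication (\ref{eq:keepup}) still holds, which gives (A1). Take a $y$ that attains the floor. A player can imitate if $F(x)\geq(N-1)f-1$. Otherwise a best reply $p$ has $F(p)>F(x)+1$, and hence $G(p)\geq G(x)$. Thus $f_-\geq f-1/(N-1)$, and the theorem decides all such games except those with $0\leq f-c\leq1/(N-1)$.

Three limitations remain. We have not decided the boundary case $\alpha=\alpha_c$. Our uniqueness statements concern subgame-perfect equilibria and are not claimed for all Nash equilibria. Finally, we have assumed that all actions are observed without error, whereas in the experiments of \cite{WXZ} a subject sees only his own match. The critical size of an alliance under that kind of information is still unknown.

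\end{document}
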